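# A Short Proof of the Quantile Approximation Theorem for Robust Estimators and k-Enclosing Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given n points in R^d, a k-enclosing problem asks for the smallest shape of some kind that covers a prescribed fraction of them. Mount, Netanyahu, Piatko, Silverman and Wu showed, using Matoušek's simplicial partitions, that if this fraction may be missed by a relative error ε, then strips, ellipsoids and annuli can be handled in O(n log n) time plus a term polynomial in 1/ε. We give a short proof that assumes no theorem on partitions, cuttings or sampling. For fixed dimension and quantile, the algorithm is deterministic and takes O(n log(2/ε) + (1/ε)^{O(D)}) time on a real RAM. Here D = O(d) for strips, minimum width annuli (slabs included) and planar minimum area annuli, and D = O(d²) for ellipsoids.

*Keywords:* Robust estimation, LMS regression, minimum volume ellipsoid, minimum width annulus, ε-approximation.

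## 1. Introduction

Let P be a set of n points in R^d. The smallest shape covering all of P can be ruined by one stray observation, so robust statistics asks for the smallest shape covering a given fraction q of P. Exact solutions are expensive, and Mount et al. [15] proposed the following relaxation.

**Problem definition:** *Given P, a quantile 0 < q < 1 and an error bound 0 < ε < 1, find a shape that contains at least (1−ε)qn points of P and is no larger than the smallest shape containing at least qn points.*

Such a shape is an *ε-quantile approximation*. Four estimators are considered.

- For least median-of-squares regression (LMS), the shapes are strips between parallel nonvertical hyperplanes, measured by vertical width.
- For the minimum volume ellipsoid (MVE), they are ellipsoids, possibly flat, measured by volume.
- For the minimum width annulus (MWA), they are annuli, measured by the difference of the radii. A slab counts as an annulus centered at infinity, since otherwise the minimum need not exist [17].
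- For the minimum volume annulus (MVA), they are annuli in the plane, measured by area.

We use a real RAM that solves algebraic problems of constant size in constant time. Constants in exponents are absolute, and all other constants may depend on d and q.

**Theorem 1** *Fix d and q. For any n points in R^d and any 0 < ε < 1, an ε-quantile approximation for the LMS, MVE and MWA estimators, and for the MVA estimator when d = 2, can be computed deterministically in time*

$$O\big(n\log(2/\epsilon)+(1/\epsilon)^{O(D)}\big),$$

*where D = d+1 for LMS, D = d+2 for MWA and MVA, and D = (d+1)(d+2)/2 for MVE. This is O(n log n + (1/ε)^{O(D)}), and it is O(n) for fixed ε.*

General position is not required. The last sentence of the theorem holds because either 1/ε ≤ n or n log(2/ε) = O(ε^{−2}).

This gives the main theorem of [15], with one point of notation to explain. There the exponent is written O(d), with d fixed. That proof runs an O(m^c) algorithm on a sample of size about (1/ε)^D, with c close to D, and absorbs c as a constant. Its exponent is thus of order d² for LMS and MWA, and of order d⁴ for MVE. Ours is O(d) for LMS, MWA and MVA. For MVE it is O(d²), not O(d) with an absolute constant. Section 6 shows that the latter would imply an unexpectedly fast algorithm for the k-SUM problem.

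The simplification comes from asking less of a partition. Take a sample of constant size, choose one hyperplane for each way of dividing the sample, and group the points by their positions relative to these hyperplanes. The groups crossed by any hyperplane then hold a small fraction of the points, and repeating the step drives that fraction down geometrically. The groups need not have equal sizes or lie in simplices, and the number of crossed groups is irrelevant. This already gives the exponent O(D²) proved in [15]. One further short argument lowers it to O(D).

Section 2 reviews earlier work and identifies what we borrow. Section 3 reduces the problem to a sampling lemma, and Section 4 treats the four estimators. Section 5 proves the lemma, and Section 6 discusses the exponent.

## 2. Background and previous results

### 2.1. Estimators

See Rousseeuw and Leroy [16] for LMS and MVE, and [15] for a survey of exact and Monte Carlo algorithms. Solving the problem on an ε-approximation, as in Section 3, is the idea of [15]. Bagchi et al. [2] use it for LMS on data streams.

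### 2.2. Deterministic sampling

The merge-and-reduce method of Matoušek [12] and Chazelle and Matoušek [5] computes an ε-approximation in time n(1/ε)^{O(D)}. We prove a weak form of it as Lemma 5, using the standard multiplicative weights estimate [1]. It suffices for fixed ε. It does not give Theorem 1, because its running time is a product of the two terms and the theorem requires a sum.

### 2.3. Partitions

The sum is obtained in [15] from Matoušek's efficient construction of simplicial partitions [11], followed by an argument that removes the weights from the sample. That construction rests on optimal cuttings, test sets, iterative reweighting and merge-and-reduce. Later partition theorems [4, 13, 18] also aim at sharp crossing numbers, and use cuttings or real algebraic geometry.

We return to the older and cruder partition of Haussler and Welzl [9], who used the hyperplanes spanned by a random sample. Lemma 7 is a deterministic version of it. Lemma 6 is a variant of Clarkson's canonical triangulation [7], and is close to Matoušek's test set lemma [11] and to the container lemma of Braverman et al. [3]. Section 5.4 uses the reweighting idea of [6, 11]. None of these ideas is new. Our contribution is to show that such weak forms suffice, and to prove them briefly in terms of sign vectors, where degenerate inputs need no separate treatment.

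## 3. Generic Approach to Quantile Approximation

A *range* in R^D is the intersection of two halfspaces, each open or closed, bounded by hyperplanes through the origin. For a finite multiset X with positive weights, let μ_X(σ) be the fraction of its weight that lies in σ. An *ε-approximation* of X is a weighted set A of points of X such that |μ_A(σ) − μ_X(σ)| ≤ ε for every range σ. Errors add when an approximation is approximated again.

The *sign vector* of f ∈ R^D on X lists the signs (+, 0 or −) of ⟨f,x⟩ for x ∈ X. Sign vectors are the faces of a hyperplane arrangement. On m points there are O(m^D) of them, and they can be listed, with a vector f for each, in m^{O(D)} time [8]. Hence ranges cut out O(m^{2D}) subsets of m points, and these too can be listed in m^{O(D)} time.

**Lemma 1** *Given n points of unit weight in R^D and 0 < ε < 1, an ε-approximation with O(ε^{−3}) points can be computed in O(n log(2/ε) + (1/ε)^{O(D)}) time.*

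The proof is in Section 5. Suppose that a family of shapes and a map φ: R^d → R^D satisfy two conditions.

(A) Every shape contains the same points of P as the preimage under φ of some range.

(B) A smallest shape enclosing *all* of m given points exists and can be found in m^{O(D)} time.

Identify P with φ(P). The algorithm has three steps.

1. Compute a (qε/2)-approximation A of P.
2. List the subsets K of A that are cut out by ranges and have μ_A(K) ≥ q − qε/2.
3. Find a smallest enclosing shape for each K, and return the smallest of these, σ.

**Lemma 2** *The shape σ is an ε-quantile approximation.*

**Proof.** Let σ* be an optimal shape. Then μ_A(σ*) ≥ q − qε/2, so A ∩ σ* is listed in Step 2, and σ is no larger than σ*. Moreover μ_P(σ) ≥ μ_A(σ) − qε/2 ≥ q − qε. □

**Lemma 3** *The algorithm runs in O(n log(2/ε) + (1/ε)^{O(D)}) time.*

**Proof.** Lemma 1 covers Step 1. Steps 2 and 3 take |A|^{O(D)} time, and |A| = O(ε^{−3}). □

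## 4. Applications

To deduce Theorem 1 we check (A) and (B) for each estimator. Throughout, K is a nonempty set of m points.

### 4.1. LMS

A strip has the form a ≤ x_d − Σ_{i<d} θ_i x_i ≤ b, so φ(x) = (1,x) satisfies (A). Minimizing b − a subject to enclosing K is a linear program in d+1 variables, solvable in O(m) time [14].

### 4.2. MVE

Let φ(x) list the monomials of degree at most two. A full-dimensional ellipsoid is the preimage of a halfspace, and a flat one contains the same points of P as a slight thickening of it. This gives (A).

If K lies in a hyperplane, return a flat ellipsoid around it. Otherwise, by John's theorem [10], the smallest ellipsoid enclosing K is unique and is also the smallest ellipsoid enclosing some subset of at most d(d+3)/2 points of K. Trying all such subsets gives (B).

### 4.3. MWA/MVA

An annulus with center c has the form a ≤ |x|² − 2⟨c,x⟩ ≤ b. Thus φ(x) = (1, x, |x|²) satisfies (A), for slabs as well. In the plane the area is π(b−a), so (B) for MVA is again a linear program. At its optimum a + |c|² = min_{x∈K} |x−c|² ≥ 0, so the solution is a true annulus.

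For MWA we prove the d-dimensional form of a characterization given for the plane in [17]. If K lies in a hyperplane, a slab of width zero is optimal. Otherwise, for p, p′ ∈ K, let C be the polyhedron of centers for which p is a farthest and p′ a nearest point of K. It contains no line, since the direction of such a line would be orthogonal to x − p for all x ∈ K. The narrowest enclosing annulus with center c ∈ C has width h(c) = |c−p| − |c−p′|.

Each vertex of C gives a candidate annulus. Along an unbounded edge of C with unit direction u, the function h tends to ⟨u, p′−p⟩. The slab ⟨u,p⟩ ≤ ⟨u,x⟩ ≤ ⟨u,p′⟩ has this width and encloses K, and it is also a candidate. Over all pairs p, p′, the candidates can be listed in m^{O(d)} time. Let w* be their least width.

For 0 ≤ w < w*, the condition h(c) ≥ w is equivalent to

$$|c-p|^2-|c-p'|^2\ \ge\ w^2+2w\,|c-p'|.$$

The left side is affine in c and the right side is convex, so the condition defines a convex set. This set contains the vertices of C and the distant points of its unbounded edges. It therefore contains C, because a polyhedron without lines is the convex hull of its vertices and edges. So no enclosing annulus is narrower than w*. Neither is any enclosing slab, since it is a limit of enclosing annuli. This gives (B).

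## 5. Proof of Lemma 1

### 5.1. A small sample, computed slowly

**Lemma 4** *Let μ, c_1, …, c_T ∈ [0,1]^M and 0 < η ≤ 1/2. Define*

$$w_t(i)=\prod_{s<t}\big(1+\eta(c_s(i)-\mu(i))\big).$$

*If ⟨w_t,c_t⟩ ≤ ⟨w_t,μ⟩ for every t, then for every i,*

$$\frac1T\sum_{t=1}^T c_t(i)\ \le\ \mu(i)+\eta+\frac{\ln M}{\eta T}.$$

**Proof.** The weights are positive, and by hypothesis their sum never increases. Hence w_{T+1}(i) ≤ M. Take logarithms and use ln(1+z) ≥ z − z² for |z| ≤ 1/2. □

**Lemma 5** *Given n weighted points in R^D and 0 < ε < 1, an ε-approximation with O(ε^{−3}) points can be computed in O(n(1/ε)^{O(D)}) time.*

**Proof.** We first show how to halve a group of m ≥ 8 points. Index the coordinates in Lemma 4 by the subsets cut out by ranges and by their complements, so that M = O(m^{2D}). Let μ(i) be the fraction of the group's weight in subset i. The incidence vectors of the points have weighted mean μ. So, whatever w_t is, some point has an incidence vector c_t with ⟨w_t,c_t⟩ ≤ ⟨w_t,μ⟩.

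Pick T = ⌊m/2⌋ points in this way, with repetition allowed and η = m^{−1/3}, and share the group's weight equally among them. This takes m^{O(D)} time. By Lemma 4, applied to each subset and its complement, the error is at most Cm^{−1/3} for a constant C ≥ 1.

Now put s = (7C/ε)³ and proceed in rounds i = 1, 2, … while the current number n_i of points exceeds s. In round i, divide the points arbitrarily into groups of sizes between s_i and 2s_i, where s_i = min(n_i, ⌈i⁶s⌉), and halve each group. Since n_{i+1} ≤ n_i/2, and n_i > s in the last round, the total error is at most

$$C\sum_i s_i^{-1/3}\ \le\ C\sum_i\big(i^{-2}s^{-1/3}+n_i^{-1/3}\big)\ \le\ (2+5)\,Cs^{-1/3}=\epsilon .$$

The time is Σ_i 2^{1−i} n (i⁶s)^{O(D)} = O(n(1/ε)^{O(D)}). □

### 5.2. Grouping by signs

From now on ρ > 0 is a constant, small enough in terms of D that the constant factors depending only on D are at most 1/ρ.

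Say that x *separates* a set S of vectors if ⟨g,x⟩ > 0 > ⟨g′,x⟩ for some g, g′ ∈ S. Say that f *crosses* a set of points if the sign of ⟨f,·⟩ is not constant on it. We use one evident fact:

(∗) If f is a combination of S with positive coefficients and x does not separate S, then the sign of ⟨f,x⟩ depends only on the signs of ⟨g,x⟩ for g ∈ S.

**Lemma 6** *Given a weighted set X in R^D, in O(|X|) time one can construct a set G of ρ^{−O(D)} vectors and a constant-time rule that assigns to each f ∈ R^D a set S(f) ⊆ G of at most D vectors, such that*

*(a) f is a combination of S(f) with positive coefficients, and*

*(b) the points that separate S(f) carry at most a fraction ρ of the weight of X.*

**Proof.** Let A consist of a (ρ/D²)-approximation of X from Lemma 5, together with the D unit vectors. Then |A| = O(ρ^{−3}). Let G contain one vector for each nonzero sign vector on A.

Start with h = f. While h ≠ 0, take the g ∈ G with the same sign vector as h, put g into S(f), and replace h by h − λg, where

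$$\lambda=\min\{\langle h,a\rangle/\langle g,a\rangle : a\in A,\ \langle h,a\rangle\ne0\}>0.$$

Each sign of h on A stays the same or becomes zero, and at least one becomes zero. A new zero lies outside the span of the old zeros. Since A spans R^D, we reach h = 0 within D steps, which proves (a).

At each a ∈ A, every g ∈ S(f) has sign zero or the sign of f. So for g, g′ ∈ S(f), the range {x : ⟨g,x⟩ > 0 > ⟨g′,x⟩} misses A, and therefore carries at most a fraction ρ/D² of the weight of X. Summing over the pairs proves (b). □

**Lemma 7** *Any n points in R^D can be partitioned in O(n) time into at most r = ρ^{−O(D²)} classes so that, for every f, the classes crossed by f contain at most ρn points in all.*

**Proof.** Apply Lemma 6 with unit weights, and group the points by their sign vectors on G. There are O(|G|^D) classes. Within a class, either all points separate S(f) or none does. In the second case f does not cross the class, by (∗). The classes of the first kind contain at most ρn points, by (b). □

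### 5.3. A small sample, computed quickly

**Proof of Lemma 1.** Let j be the least integer with ρ^j ≤ ε/4. Start with a single class, and j times in succession partition every nonempty class by Lemma 7. Each round takes O(n) time. A subclass of an uncrossed class is uncrossed. By induction, the final classes crossed by any given f contain at most ρ^j n points.

Keep one point from each nonempty final class, weighted by the size of the class. A class crossed by neither of the two vectors defining a range lies wholly inside or wholly outside that range. So the kept points form an (ε/2)-approximation, and their number is at most

$$r^j\ \le\ r\,(4/\epsilon)^{\log r/\log(1/\rho)}.$$

Apply Lemma 5 to them with error ε/2. The result is an ε-approximation with O(ε^{−3}) points, and the total time is

$$O\big(n\log(2/\epsilon)+(1/\epsilon)^{\log r/\log(1/\rho)+O(D)}\big).$$

With r as in Lemma 7 the exponent is O(D²), which already yields the bounds proved in [15]. With r = ρ^{−O(D)}, supplied by Lemma 8 below, it is O(D). □

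### 5.4. Fewer classes

**Lemma 8** *Lemma 7 holds with r = ρ^{−O(D)}.*

**Proof.** First note that only ρ^{−O(D)} different sets S(f) occur in Lemma 6. Indeed, S(f) is determined by the sign vector of f on A and by the increasing chain of subspaces spanned by the zeros of the successive vectors h. The chain is specified by a sequence of D points of A and the positions at which its members end. So there are at most (2|A|)^D chains.

Put δ = ρ/(7D), and apply Lemma 6 with parameter δ to the given points, obtaining G and S(·). Let T = ⌈δ^{−2} ln|G|⌉. If n ≤ T, use singleton classes. Otherwise divide the points arbitrarily into nonempty blocks P_1, …, P_T of size at most 2n/T.

We use Lemma 4 with coordinates indexed by G, with η = δ, and with every μ(g) = δ. For t = 1, …, T, apply Lemma 6 with parameter δ to *the set G with weights w_t*, obtaining a rule S_t(·). Group the points x ∈ P_t by the value of S_t(x). Let c_t(g) be the fraction of the points x ∈ P_t for which g separates S_t(x). This produces Tδ^{−O(D)} = ρ^{−O(D)} classes in O(n) time.

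Averaging (b) over x ∈ P_t gives ⟨w_t,c_t⟩ ≤ ⟨w_t,μ⟩. Lemma 4 then gives Σ_t c_t(g) ≤ 3δT for every g ∈ G. By (∗), with the roles of the vectors exchanged, g can cross a class only if it separates the set S_t(x) common to that class. So the classes crossed by g contain at most (2n/T)(3δT) = 6δn points.

Finally, consider a class crossed by an arbitrary f. Either some g ∈ S(f) crosses it or, as in Lemma 7, all its points separate S(f). These classes contain at most 6Dδn + δn ≤ ρn points. □

This completes the proof of Theorem 1.

## 6. Discussion

The exponent in Theorem 1 is proportional to the number of parameters of the shape, which for an ellipsoid is quadratic in d. The following reduction, which is not used above, indicates that this is hard to avoid.

**Proposition 1** *Suppose there is an absolute constant α ≥ 1 such that, for all fixed d and q, MVE quantile approximations can be computed in O(n log n + (1/ε)^{αd}) time, repeated points being allowed. Then for every fixed s one can decide in O(N^{2αs}) time, in the same model, whether s² given sets of N integers have representatives that sum to zero.*

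**Proof.** Let d = 2s and N ≥ 3, and let U ≥ 1 bound the absolute values of the integers. Call the sets L_{ij}, for i ≤ s < j ≤ d, and put L_{ij} = {0} for all other i < j. Let m = Σ(|L_{ij}| − 1), θ = 1/(10d²) and δ = κ/U², where κ > 0 is small in terms of d. Write p(y,β) = y/√(|y|² + 2δβ), u = e_1 + … + e_s and v = e_{s+1} + … + e_d. The instance consists of

- the points p(e_i ± e_j, ±a + θ), with matching signs, for each a ∈ L_{ij};
- the two points p(u ± v, θ);
- m+1 copies of each ±e_i, and enough copies of the origin to make n = 10dm.

With q = 1 − 1/(10d) and ε = 1/(2n), the algorithm finds a smallest ellipsoid (x−c)ᵀQ(x−c) ≤ 1 omitting at most m points. Choose γ = O(δ²U²) so that det(I + δZ) ≥ 1 − γ for every symmetric Z with zero diagonal and entries bounded by U. We claim that representatives exist if and only if det Q ≥ 1 − γ.

Given representatives z_{ij}, the ellipsoid xᵀ(I + δZ)x ≤ 1 contains p(y,β) exactly when Σ_{i<j} y_i y_j z_{ij} ≤ β. It omits |L_{ij}| − 1 points for each pair i < j, and no others. Hence det Q ≥ 1 − γ.

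Conversely, suppose det Q ≥ 1 − γ. The ellipsoid contains every ±e_i, so Q_{ii} + 2|(Qc)_i| + cᵀQc ≤ 1. Hadamard's inequality then gives Q_{ii} ≥ 1 − γ. With z_{ij} = Q_{ij}/δ, the defining quadratic is therefore |x|² + 2δΣ_{i<j} z_{ij}x_i x_j + O(γ) for |x| ≤ 2. As γ/δ = O(κ), containing p(y,β) forces Σ_{i<j} y_i y_j z_{ij} ≤ β + θ.

Thus both points belonging to a ∈ L_{ij} are contained only if |z_{ij} − a| ≤ 2θ, which holds for at most one a. Since only m points are omitted, every pair has such an element a_{ij}, and both points p(u ± v, θ) are contained. It follows that |Σ a_{ij}| ≤ (d² + 2)θ < 1, so the sum is zero. □

Such an algorithm would have an exponent proportional to the square root of the number of sets. All algorithms that we know for this problem have an exponent proportional to the number itself.

The two questions posed in [15] are not addressed here: the MVA estimator for d > 2, and a practical implementation. For the first, only condition (B) remains to be checked. For the second, the constants in Section 5 are far too large.
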